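# Sharp, Dimension-Free Guarantees for Mean-Field Planning in Restless Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider planning in restless multi-armed bandits with $N$ arms, multiple actions, rewards in $[0,1]$ and horizon $T$. Mean-field planning (MFP) re-solves a linear program (LP) at every step. Ghosh, Nagaraj, Jain and Tambe proved that it loses $O(T^2\sqrt{K|S|N})$, plus a rounding term, when the arms form $K$ clusters with $|S|$ states each.

We give a policy that solves the LP once, has no hyper-parameters, and earns within $3T^{3/2}\sqrt N$ of the LP value. This holds for arbitrary clusters, states, actions, transitions, costs and budgets. No policy can improve this guarantee by more than a constant factor. We prove high-probability and discounted versions as well. We also determine the worst case of MFP itself. With vertex solutions it is $\Theta(T^2\sqrt N)$ whenever $N\ge T^4\log^2(N+1)$, however large $K$ and $|S|$ are.

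## 1 Introduction

In a restless multi-armed bandit (RMAB), a planner divides a per-step budget among $N$ arms, each a known Markov decision process [12]. Exact planning is PSPACE-hard [9]. A common remedy is the mean-field LP, which enforces the budgets only in expectation. Ghosh et al. [4] study MFP, which re-solves this LP at every step. Their main theorem needs no indexability or mixing, and bounds the expected loss by

$$\tfrac14R_{\max}T^2\big(\sqrt{K|S|N}+5K|S||A|\big).\tag{1}$$

They also give an instance on which MFP loses $\Omega(T\sqrt N)$.

The total reward is at most $NTR_{\max}$, so (1) is informative only for horizons up to order $\sqrt{N/(K|S|)}$. Our first contribution is a policy, mean-field planning with retirement (MFP-R), that loses at most $3R_{\max}T^{3/2}\sqrt N$ in the same model (Theorem 3). Its loss per arm and step vanishes for every $T=o(N)$, even if all the arms differ.

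Our second contribution is a pair of lower bounds. MFP can lose $\Omega(T^2\sqrt N)$ against the optimal policy, so the better exponent requires a different algorithm (Theorem 1). Every policy can be $\Omega(T^{3/2}\sqrt N)$ below the LP value, so our guarantee is sharp (Theorem 2).

Our third contribution is a new analysis of MFP. It removes $\sqrt{K|S|}$ from the leading term of (1) and matches our lower bound (Theorem 5).

## 2 Related Work

**LP-Based Policies:** Zayas-Cabán et al. [14] sample actions from an LP whose budgets are tightened by a chosen margin. Brown and Zhang [1] obtain $O(\sqrt N)$ losses for fully heterogeneous arms, so allowing $K=N$ is not new by itself. For a fixed horizon, smaller orders in $N$ are known under non-degeneracy [15, 3] or uniqueness of the LP solution [13]. Average-reward results such as [16, 8, 6] rely on mixing conditions. We know of no earlier bound of order $o(T^2)\sqrt N$ that holds uniformly over the model of [4].

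**Re-Solving:** For identical arms, Gast et al. [3] prove an $O(T^2\sqrt N)$ loss with model-dependent constants, and $O(T\sqrt N)$ under ergodicity. For heterogeneous arms, [1, 8] control the Jensen gap of the LP value at each step. Our analysis of MFP starts from the same quantity, but bounds the gaps of many steps together. Limits of frequent re-solving are also known in revenue management [2].

MFP-R builds on three existing ideas: a safety margin [14], coupling with independent virtual arms [5], and a fixed priority order on the arms [16]. We add a retirement rule that creates the margin online, and an overflow bound that does not depend on the sizes of the costs. Relative to [4], we obtain four improvements:

- (i) The finite-horizon bounds improve by a factor of order $\sqrt{TK|S|}$, with no rounding term.
- (ii) The discounted bound improves from $\sqrt{K|S|N}/(1-\gamma)^2$ to $\sqrt N/(1-\gamma)^{3/2}$.
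- (iii) Both rates are optimal against the LP, jointly in $N$ and the horizon.
- (iv) The upper and lower bounds for MFP now match for large $N$.

## 3 Notation and Preliminaries

We use the model of [4]. The state set $S$ and the action set $A$ are finite. At time $t\in[T]$, playing $a$ on arm $i\in[N]$ in state $s$ earns $R_{t,i}(s,a)\in[0,R_{\max}]$ and costs $C_{t,i}(s,a)\ge0$. The arm then moves according to $P_{t,i}(\cdot\mid s,a)$, independently of the others. A zero-cost action is always available, and the total cost at time $t$ may not exceed $B_t$.

We assume $B_t>0$. If $B_t=0$, we can delete the positive-cost actions at time $t$ and set $B_t=1$.

The initial states are given, and rewards at time $t$ have weight $\gamma^{t-1}$, where $\gamma\in[0,1]$. Let $\widehat V^\pi$ be the random total reward of policy $\pi$, and let $V^*=\max_\pi\mathbb E\widehat V^\pi$. The effective horizon is $H=\sum_{t=1}^T\gamma^{t-1}$. Logarithms are natural.

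### 3.1 Clusters and the Mean-Field LP

The arms form $K\le N$ clusters, and arms in a cluster $j$ share their data $(P,R,C)$. If $\mu_j(s)$ arms of cluster $j$ are in state $s$ at time $t$, the mean-field LP is

$$\begin{aligned}
\max_{\alpha\ge0}\quad&\textstyle\sum_{\tau\ge t}\gamma^{\tau-1}\sum_{j,s,a}R_{\tau,j}(s,a)\,\alpha_{\tau,j}(s,a)\\
\text{s.t.}\quad&\textstyle\sum_a\alpha_{t,j}(s,a)=\mu_j(s),\\
&\textstyle\sum_a\alpha_{\tau+1,j}(s',a)=\sum_{s,a}\alpha_{\tau,j}(s,a)P_{\tau,j}(s'\mid s,a),\\
&\textstyle\sum_{j,s,a}C_{\tau,j}(s,a)\,\alpha_{\tau,j}(s,a)\le B_\tau .
\end{aligned}$$

Let $\overline V$ be its value at $t=1$. We use two standard facts.

First, any way of playing that meets the budgets in expectation has feasible expected state-action counts. In particular $V^*\le\overline V$.

Second, an optimal $\alpha$ defines an *LP policy*: an arm of cluster $j$ in state $s$ independently plays $a$ with probability proportional to $\alpha_{\tau,j}(s,a)$. By induction on $\tau$, the expected counts of this policy equal $\alpha$. It therefore earns the LP value and meets the budgets, both in expectation.

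At each time $t$, **MFP** solves the LP from the current counts. It plays $a$ on $\lfloor\alpha_{t,j}(s,a)\rfloor$ arms of cluster $j$ in state $s$, and plays the zero-cost action on the remaining arms.

## 4 Failure Examples for Mean-Field Planning

The LP sees no risk in filling a budget exactly. Our first example makes MFP take this risk repeatedly for a negligible gain. Both examples have one cluster, four states, and two actions, *active* and *passive*. The passive action is free.

**Example 1.** There are $N=4b$ arms, the budget is $b$, and $T$ is even. All arms start in the state *ready*.

- A passive *ready* arm moves to *resting*. An active one costs $1/2$ and moves to *resting* or *critical* with equal probability.
- A *resting* arm returns to *ready*.
- A *critical* arm returns to *ready* if active. Otherwise it enters the absorbing state *dropout*.

Outside *ready*, the active action costs 1. Every state except *dropout* pays 1. Activating a *ready* arm pays a further $\zeta=1/(NT)$.

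**Theorem 1.** *In Example 1 with $\gamma=1$ and $T\le4\sqrt N$, whichever optimal LP solutions MFP uses,*
$$V^*-\mathbb E\widehat V^{\rm MFP}\ \ge\ \frac{T(T-2)\sqrt N}{64}-1 .$$

Thus MFP can lose a constant fraction of the optimum at $T\approx\sqrt N$. The next example limits every policy.

**Example 2.** Take integers $m\ge2$ and $b\ge1$, and let $N=mb$ and $T=2m+1$. The budget is $b$ and the active action costs 1. All arms start in the state *waiting*.

- At time $t\le m$, a *waiting* arm becomes *critical* with probability $1/(m+1-t)$ under either action.
- A *critical* arm moves to *engaged* if active and to *dropout* otherwise. Both states are absorbing.

An *engaged* arm pays 1 at each of the times $m+2,\dots,2m+1$. There are no other rewards.

**Theorem 2.** *In Example 2, $\overline V-V^*\ge T^{3/2}\sqrt N/25$ if $\gamma=1$. If $\gamma=1-1/m$, then $\overline V-V^*\ge\sqrt N(1-\gamma)^{-3/2}/102$.*

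Both theorems are proved in Appendix A.

## 5 Mean-Field Planning with Retirement

MFP-R solves the LP once, at $t=1$. It gives each arm an independent uniform label $U_i\in[0,1]$. Initially every arm is *on plan*. At each time $t$ it does the following.

1. Every on-plan arm proposes an action drawn from the LP policy.
2. While the proposals of the on-plan arms cost more than $B_t$, perform a *round*: retire the on-plan arm with the most expensive proposal and the on-plan arm with the smallest label. These may be the same arm.
3. The on-plan arms play their proposals. Retired arms play the zero-cost action from now on.

The policy always respects the budgets. Retiring the most expensive arm reduces the present excess. Retiring by label thins the population at random, which creates slack in all future budgets.

## 6 Analysis: Near-Optimality of MFP-R and MFP

### 6.1 Intuition Behind the Proofs

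Suppose a random $\epsilon$-fraction of the arms has been retired. We show that each budget then forces only $O(1/\epsilon)$ further retirements in expectation, whatever the costs. Hence MFP-R retires $O(\epsilon N+T/\epsilon)$ arms for every $\epsilon$, which is $O(\sqrt{NT})$. Each retired arm forfeits at most $TR_{\max}$.

MFP is harder to analyze because its plan keeps changing. We approximate the dual value function of an arm by the expected payoff of what MFP *actually does later* with that arm. The fluctuations of this approximation come from a single martingale, so their variances have a bounded sum. The approximation error is controlled by the later loss of MFP. This gives an inequality in which the loss bounds itself.

### 6.2 Preliminaries

Both proofs write a truncated payment as an inner product. For $x\ge0$, define $\psi_x\in L^2(0,\infty)$ by $\psi_x(v)=x\,\mathbf 1\{vx<1\}$. For $\lambda\ge0$,

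$$\min(1,\lambda x)=\langle\psi_x,\mathbf 1_{(0,\lambda)}\rangle,\qquad\|\psi_x\|^2=x,\qquad\|\mathbf 1_{(0,\lambda)}\|^2=\lambda.\tag{2}$$

The squared norm is linear in $x$, so a bound on expected cost also serves as a variance bound. All lemmas of this section are proved in Appendix B.

**Lemma 1.** *Let $B>0$ and $0<\epsilon\le1/2$. Let $X_1,\dots,X_N\ge0$ be independent and finitely valued, with $\sum_i\mathbb EX_i\le(1-\epsilon)B$. Define*
$$\Phi=\sup_{\lambda\ge0}\Big(\sum_i\min(1,\lambda X_i)-\lambda B\Big).$$
*Then $\mathbb E\Phi\le(1-\epsilon)/(4\epsilon)$ and $\mathbb Ee^{\epsilon\Phi/5}\le2$.*

### 6.3 Analysis of MFP-R

**Theorem 3.** *For every RMAB and every $0<\delta<1$, the reward $\widehat V$ of MFP-R satisfies the following.*

1. *$\mathbb E\widehat V\ge\overline V-3R_{\max}H^{3/2}\sqrt N$.*
2. *With probability at least $1-\delta$, $\ \widehat V\ge\overline V-12R_{\max}H^{3/2}\sqrt{N\log(4/\delta)}$.*
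3. *Suppose all costs are at most 1 and all $B_t\ge\beta N$, where $0<\beta\le1$. Then with probability at least $1-\delta$, $\ \widehat V\ge\overline V-5R_{\max}H\sqrt{N\log(3T/\delta)/\beta}$.*

Since $V^*\le\overline V$, these also bound the loss against the optimal policy. Without discounting, $H=T$. On Example 1, part 3 gives a loss of $O(T\sqrt{N\log T})$.

*Proof.* For each arm, generate a *virtual trajectory* by running the LP policy for all $T$ steps, independently of the other arms and of the labels. The real arm copies this trajectory until it is retired. Decisions at time $t$ use only the labels and the trajectories up to time $t$, so this reproduces the law of MFP-R.

Let $Y$ be the total virtual reward. It is a sum of $N$ independent terms in $[0,HR_{\max}]$, and $\mathbb EY=\overline V$.

Fix $\epsilon\in(0,1)$, and let $N_\epsilon$ be the number of labels that are at most $\epsilon$. Let $X_{t,i}$ be the virtual cost of arm $i$ at time $t$, multiplied by $\mathbf 1\{U_i>\epsilon\}$. For fixed $t$ these variables are independent, and $\sum_i\mathbb EX_{t,i}\le(1-\epsilon)B_t$. Define $\Phi_t$ from them and $B_t$ as in Lemma 1.

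Call a round *late* if, when it starts, every on-plan label exceeds $\epsilon$.

**Lemma 2.** *At most $N_\epsilon$ rounds in total are not late. At most $\Phi_t+1$ late rounds occur at time $t$.*

A round at time $t$ retires at most two arms, and each forfeits at most $\gamma^{t-1}HR_{\max}$. Therefore

$$\widehat V\ge Y-2R_{\max}H\Big(N_\epsilon+\sum_t\gamma^{t-1}(\Phi_t+1)\Big).\tag{3}$$

We also have the trivial bound $\overline V-\widehat V\le R_{\max}HN$.

*Part 1.* If $H>4N/9$, the trivial bound suffices. Otherwise take $\epsilon=\frac12\sqrt{H/N}$. By (3) and Lemma 1,
$$\overline V-\mathbb E\widehat V\le2R_{\max}H\Big(\epsilon N+\frac H{4\epsilon}+\frac{3H}4\Big)=R_{\max}H\Big(2\sqrt{HN}+\frac{3H}2\Big)\le3R_{\max}H\sqrt{HN}.$$

*Part 2.* Let $\ell=\log(4/\delta)>1$. If $N<20H\ell$, the trivial bound suffices. Otherwise take $\epsilon=\sqrt{5H\ell/N}\le1/2$. Convexity and Lemma 1 give
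$$\mathbb E\exp\Big(\frac{\epsilon}{5H}\sum_t\gamma^{t-1}\Phi_t\Big)\le2 .$$
So $\sum_t\gamma^{t-1}\Phi_t\le5H\ell/\epsilon$, except with probability $\delta/2$. By Hoeffding's inequality, each of the bounds

$$N_\epsilon\le\epsilon N+\sqrt{N\ell/2},\qquad Y\ge\overline V-R_{\max}H\sqrt{N\ell/2}\tag{4}$$

fails with probability at most $e^{-\ell}$. When all three bounds hold, (3) and $1\le H\le N/20$ give
$$\overline V-\widehat V\le R_{\max}H\big(4\sqrt{5H\ell N}+2H+3\sqrt{N\ell/2}\big)\le12R_{\max}H\sqrt{H\ell N}.$$

*Part 3.* Now let $\ell=\log(3T/\delta)$ and $\epsilon=\sqrt{2\ell/(\beta N)}$. If $\epsilon\ge1$, the trivial bound suffices. Otherwise Chernoff's method gives
$$\mathbb P\Big(\sum_iX_{t,i}>B_t\Big)\le\exp\big(B_t((1-\epsilon)e^\epsilon-1)\big)\le e^{-\epsilon^2B_t/2}\le e^{-\ell}.$$
Hence, with probability at least $1-\delta$, there are no late rounds and (4) holds. The loss is then at most $R_{\max}H(2\epsilon N+3\sqrt{N\ell/2})\le5R_{\max}H\sqrt{N\ell/\beta}$. ∎

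**Theorem 4.** *Consider the infinite-horizon problem with $\gamma<1$. Run MFP-R with any horizon $T$ such that $\gamma^T\le N^{-1/2}$, and play zero-cost actions afterwards. Then*
$$V^*-\mathbb E\widehat V\le\frac{4R_{\max}\sqrt N}{(1-\gamma)^{3/2}},$$
*and with probability at least $1-\delta$,*
$$V^*-\widehat V\le\frac{13R_{\max}\sqrt{N\log(4/\delta)}}{(1-\gamma)^{3/2}} .$$

*Proof.* After time $T$, any policy earns at most $\gamma^TNR_{\max}/(1-\gamma)\le R_{\max}\sqrt N/(1-\gamma)$. Add this to the bounds of Theorem 3 and use $H\le1/(1-\gamma)$. ∎

### 6.4 Analysis of MFP

We assume that MFP uses optimal *vertices* of the LP, such as those the simplex method returns. Some such convention is needed. When $K=N$, rounding down a solution that is fractional on every arm discards the whole plan.

**Theorem 5.** *Let $\gamma=1$, let $d=\min\{T,K|S|\}\log(N+1)$, and let*
$$\Delta=R_{\max}T^2\big(10\sqrt N+34(NTd)^{1/3}\big).$$
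*For every RMAB, every choice of optimal vertices, and every $0<\delta<1$:*

1. *$\mathbb E\widehat V^{\rm MFP}\ge\overline V-\Delta$.*
2. *With probability at least $1-\delta$, $\ \widehat V^{\rm MFP}\ge\overline V-3\Delta\log(4/\delta)$.*

If $Td\le\sqrt N$, then $\Delta\le44R_{\max}T^2\sqrt N$, which matches Theorem 1. This condition holds for all $K$ and $S$ once $N\ge T^4\log^2(N+1)$.

In general $(NTd)^{1/3}\le\sqrt N+Td$, so $\Delta/(NTR_{\max})=O(T/\sqrt N+T^2d/N)$. The corresponding error in (1) is $T\sqrt{K|S|/N}$. Up to a logarithm, the dimension now enters only through the square of that error.

*Proof.* Rescale so that $TR_{\max}=1$. We may assume $T\le\sqrt N/10$, since otherwise $\Delta\ge N\ge\overline V$.

Let $\mathbb E_t$ denote expectation given the history through the actions at time $t$. Let $\mathbf s_t=(s_{t,i})_i$ be the states, $\rho_t$ the reward, and $V_t$ the LP value at time $t$, with $V_{T+1}=0$. Put
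$$Z_t=\sum_{\tau<t}\rho_\tau+V_t .$$
Then $Z_1=\overline V$ and $Z_{T+1}=\widehat V^{\rm MFP}$.

For prices $\lambda=(\lambda_\tau)_{\tau\ge t}\ge0$, let $h_{t,i}(\lambda,s)$ be the optimal value of arm $i$ alone, from state $s$ at time $t$, with rewards $R_{\tau,i}-\lambda_\tau C_{\tau,i}$. It is nonincreasing in $\lambda$. It lies in $[0,1]$ because a zero-cost action is available. LP duality gives

$$V_t=\min_{\lambda\ge0}L_t(\lambda,\mathbf s_t),\qquad L_t(\lambda,\mathbf s)=\lambda\cdot B+\sum_ih_{t,i}(\lambda,s_i),\tag{5}$$

where $\lambda\cdot B=\sum_{\tau\ge t}\lambda_\tau B_\tau$ and $L_{T+1}=0$. The next two lemmas handle the rounding and reduce the prices to a finite set.

**Lemma 3.** *$(Z_t)$ is a supermartingale. For $2\le t\le T+1$ and every $\lambda\ge0$,*
$$V_{t-1}\le\rho_{t-1}+T+\mathbb E_{t-1}L_t(\lambda,\mathbf s_t).$$

**Lemma 4.** *For $2\le t\le T$ there is a set $\Lambda_t$ of at most $e^d$ price vectors, each with $\lambda\cdot B\le2N$, such that for all $\mathbf s$,*
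$$\min_{\lambda\in\Lambda_t}L_t(\lambda,\mathbf s)\le\min_{\lambda\ge0}L_t(\lambda,\mathbf s)+T .$$

Fix an integer $k\in[T]$. Split $\{2,\dots,T\}$ into at most $2T/k$ intervals of length at most $k$, and consider one of them, $I=\{u_0+1,\dots,u\}$.

The *hybrid process* for $I$ follows MFP before time $u$. From time $u$ on, it follows the LP policy computed at time $u$ and ignores the hard budgets. It shares $Z_1,\dots,Z_u$ with MFP. Let $r_{\tau,i}$ and $c_{\tau,i}$ be its rewards and costs. For $t\in I$, with expectations taken in this process,

$$\mathbb E_{t-1}\sum_ic_{\tau,i}\le B_\tau\ \text{ for all }\tau,\qquad\mathbb E_{t-1}\sum_{\tau\ge t}\sum_ir_{\tau,i}=\mathbb E_{t-1}V_t-D_t,\tag{6}$$

where $D_t=\mathbb E_{t-1}[Z_t-Z_u]\ge0$.

Our approximation of $h_{t,i}$, for states $s$ of positive conditional probability, is
$$f_{t,i}(\lambda,s)=\mathbb E_{t-1}\Big[\sum_{\tau\ge t}\big(r_{\tau,i}-\min(1,\lambda_\tau c_{\tau,i})\big)\ \Big|\ s_{t,i}=s\Big].$$
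Given the history through time $t-1$, let $\mathbf s'_t$ be an independent copy of $\mathbf s_t$. We measure the fluctuation of the approximation by
$$\Theta_t=\mathbb E_{t-1}\max_{\lambda\in\Lambda_t}\sum_i\big(f_{t,i}(\lambda,s'_{t,i})-f_{t,i}(\lambda,s_{t,i})\big)\ \ge0 .$$

**Lemma 5.** $\sum_{t\in I}\mathbb E\Theta_t^2\le4NT$.

**Lemma 6.** *For $t\in I$,*
$$Z_{t-1}-\mathbb E_{t-1}Z_t\le\frac32\Theta_t+\frac{D_t}{2k}+\frac52T+\frac{25}4kd .$$

*Part 1.* Let $z_t=\mathbb EZ_t$. This sequence is nonincreasing, so $\mathbb ED_t\le z_{u_0}-z_u$ for $t\in I$. When Lemma 6 is summed over $I$, the terms $D_t/(2k)$ therefore contribute at most half of the left side. Hence
$$z_{u_0}-z_u\le\sum_{t\in I}\big(3\,\mathbb E\Theta_t+5T+\tfrac{25}2kd\big).$$

Now sum over the intervals. Lemma 5 and Cauchy–Schwarz give $\sum_{t=2}^T\mathbb E\Theta_t\le\sqrt{T\cdot(2T/k)\cdot4NT}$. Lemma 3 gives $z_T-z_{T+1}\le T$. Thus
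$$z_1-z_{T+1}\le T\Big(6\sqrt{2NT/k}+5T+\tfrac{25}2kd\Big).$$

Let $Q=(NTd)^{1/3}$. Since $\log(N+1)\le2N^{1/4}$, we have $d^2\le4T^2\sqrt N\le NT$, and so $Q\ge d$. Choose $k=\min\{T,\lceil Q/d\rceil\}$. Then $kd\le2Q$ and $\sqrt{NT/k}\le\max\{\sqrt N,Q\}$. Also $5T\le\sqrt N/2$. The bound is therefore at most $T(10\sqrt N+34Q)=\Delta$.

*Part 2.* Let $J_t=Z_t-\mathbb E_tZ_{t+1}\ge0$ and $J=\sum_{t=1}^TJ_t$. Then
$$Z_1-Z_{T+1}=J+M,\qquad M=\sum_{t=2}^T(\mathbb E_{t-1}V_t-V_t).$$

Part 1, applied to the instance that starts at time $t$, gives $\mathbb E_t\sum_{\tau\ge t}J_\tau\le\Delta$. As in the classical energy inequality, we sum out the largest index repeatedly and obtain
$$\mathbb EJ^p\le p!\sum_{t_1\le\dots\le t_p}\mathbb E[J_{t_1}\cdots J_{t_p}]\le p!\,\Delta^p .$$
So $\mathbb Ee^{J/(2\Delta)}\le2$. With $\ell=\log(4/\delta)$, we get $J\le2\Delta\ell$ except with probability $\delta/2$.

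By (5), changing the state of one arm changes $V_t$ by at most 1. The states are conditionally independent, so the bounded-differences inequality gives $\mathbb E_{t-1}e^{\theta(\mathbb E_{t-1}V_t-V_t)}\le e^{\theta^2N/8}$ for all $\theta$. Hence $M\le\sqrt{NT\ell/2}\le\Delta\ell$ except with probability $\delta/4$. ∎

## 7 Conclusions

For $T=O(N)$, the worst-case distance between an RMAB and its mean-field LP has order $R_{\max}T^{3/2}\sqrt N$. One LP solution and a simple retirement rule attain this order. Re-solving is worse by a factor of order $\sqrt T$ in the worst case, but its leading term is also free of the dimension.

Two questions remain. We do not know whether the second term in Theorem 5 is needed when $Td>\sqrt N$. Also, Theorem 2 concerns the LP benchmark, so it does not exclude efficient policies that come closer to $V^*$ by using a finer approximation, as in [13].

## References

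[1] D. B. Brown, J. Zhang. Fluid policies, reoptimization, and performance guarantees in dynamic resource allocation. *Operations Research*, 2025.

[2] P. Bumpensanti, H. Wang. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science*, 2020.

[3] N. Gast, B. Gaujal, C. Yan. Reoptimization nearly solves weakly coupled Markov decision processes. HAL preprint hal-04570177.

[4] A. Ghosh, D. Nagaraj, M. Jain, M. Tambe. Indexability is not enough for Whittle: Improved, near-optimal algorithms for restless bandits. *AAMAS*, 2023. arXiv:2211.00112.

[5] Y. Hong, Q. Xie, Y. Chen, W. Wang. Restless bandits with average reward: Breaking the uniform global attractor assumption. *NeurIPS*, 2023.

[6] Y. Hong, X. Zhang, Q. Xie, Y. Chen, W. Wang. Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132.

[7] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

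[8] D. Narasimha, N. Gast. Model predictive control is almost optimal for heterogeneous restless multi-armed bandits. arXiv:2511.08097.

[9] C. H. Papadimitriou, J. N. Tsitsiklis. The complexity of optimal queuing network control. *Mathematics of Operations Research*, 1999.

[10] K. W. Ross. Randomized and past-dependent policies for Markov decision processes with multiple constraints. *Operations Research*, 1989.

[11] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[12] P. Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 1988.

[13] C. Yan, W. Wang, L. Ying. Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation. arXiv:2410.15003.

[14] G. Zayas-Cabán, S. Jasin, G. Wang. An asymptotically optimal heuristic for general nonstationary finite-horizon restless multi-armed, multi-action bandits. *Advances in Applied Probability*, 2019.

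[15] X. Zhang, P. I. Frazier. Restless bandits with many arms: Beating the central limit theorem. arXiv:2107.11911.

[16] X. Zhang, Y. Hong, W. Wang. Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs. arXiv:2502.06072.

## A Appendix for Section 4

**Proof of Theorem 1.** The policy that is always passive earns $NT$, so $V^*\ge NT$.

Surviving arms are *ready* exactly at odd times. Consider an odd time with $n\ge2b$ survivors. The LP earns at most $n$ per remaining step, plus $2b\zeta$ per remaining odd step. It attains this by activating $2b$ arms at each odd step and rescuing the resulting mass $b$. So every optimal solution activates exactly $2b$ *ready* arms now, and MFP does the same.

Then $X\sim\mathrm{Bin}(2b,1/2)$ arms become *critical*, and at least $(X-b)^+$ of them drop out. Let $Y_j$ be the number of dropouts after $2j$ steps. It follows that $Y_j\ge\min(2b,W_j)$, where $W_j$ is a sum of $j$ independent copies of $(X-b)^+$. We have
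$$\mathbb E(X-b)^+=\frac b2\binom{2b}b4^{-b}\ge\frac{\sqrt b}4,\qquad\mathbb E\big((X-b)^+\big)^2=\frac b4 .$$
In particular $\mathbb EW_j^2\le j^2b/4$. Using $\min(2b,x)\ge x-x^2/(8b)$, we get for $j\le2\sqrt N$
$$\mathbb EY_j\ge\frac{j\sqrt b}4-\frac{j^2}{32}\ge\frac{j\sqrt N}{16}.$$

These arms earn nothing at times $2j+1$ and $2j+2$. Summing over $j\le T/2-1$ gives an expected loss of at least $T(T-2)\sqrt N/64$. The bonuses total at most $NT\zeta=1$. ∎

**Proof of Theorem 2.** Each arm is *critical* at one uniformly random time in $\{2,\dots,m+1\}$, regardless of the policy. The number $X$ of *critical* arms at such a time is $\mathrm{Bin}(N,1/m)$, with mean $b$. The LP therefore makes every arm *engaged*. A feasible policy loses at least $\mathbb E(X-b)^+=\frac12\mathbb E|X-b|$ arms in expectation at each of these $m$ times.

The variance of $X$ is $\sigma^2\ge b/2\ge1/2$. Its fourth central moment is at most $\sigma^2+3\sigma^4\le5\sigma^4$. Hölder's inequality gives
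$$\mathbb E|X-b|\ge\frac{\sigma^3}{\sqrt{\mathbb E(X-b)^4}}\ge\sqrt{b/10}.$$

For $\gamma=1$, each lost arm forfeits $m$. So $\overline V-V^*\ge m^2\sqrt{b/40}=m^{3/2}\sqrt{N/40}$, and $m\ge2T/5$ gives the first claim. For $\gamma=1-1/m$, every reward has weight at least $\gamma^{2m}\ge1/16$, and $16\sqrt{40}<102$. ∎

## B Appendix for Section 6

Throughout, $\sigma_1,\dots,\sigma_N$ are independent uniform signs, independent of everything else.

### B.1 Lemmas for MFP-R

**Proof of Lemma 1.** Let $\xi=\sum_i(\psi_{X_i}-\mathbb E\psi_{X_i})$. We have $\sum_i\mathbb E\min(1,\lambda X_i)\le(1-\epsilon)\lambda B$. So (2) gives, for every $\lambda\ge0$,
$$\sum_i\min(1,\lambda X_i)-\lambda B\le\|\xi\|\sqrt\lambda-\epsilon\lambda B\le\frac{\|\xi\|^2}{4\epsilon B}.$$
By independence, $\mathbb E\|\xi\|^2\le\sum_i\mathbb EX_i\le(1-\epsilon)B$. This proves the first bound.

For the second, let $\theta_i=W_i/X_i\in(0,\infty]$, where the $W_i$ are new independent uniform variables on $(0,1)$. Let $(\theta'_i)$ be an independent copy of $(\theta_i)$. Let $n(\lambda)$ and $n'(\lambda)$ count the $\theta_i$ and the $\theta'_i$ that are at most $\lambda$. Then
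$$\mathbb E[n(\lambda)\mid X]=\sum_i\min(1,\lambda X_i),\qquad\mathbb En'(\lambda)\le(1-\epsilon)\lambda B .$$

Put $\eta=\epsilon/(2-\epsilon)$ and $G=\sup_{\lambda\ge0}\big(n-n'-\eta(n+n')\big)(\lambda)\ge0$. We have the identity $(1-\epsilon)n-n'=(1-\epsilon/2)\big(n-n'-\eta(n+n')\big)$. It implies $(1-\epsilon)\Phi\le(1-\epsilon/2)\,\mathbb E[G\mid X]$. Since $(2-\epsilon)^2\le5(1-\epsilon)$ for $\epsilon\le1/2$, this yields
$$\epsilon\Phi/5\le\mathbb E[\eta G/2\mid X].$$

Exchanging $\theta_i$ with $\theta'_i$ preserves the joint law. So $G$ has the law of a variable that is at most $G_1+G_2$, where
$$G_1=\sup_\lambda\sum_i(\sigma_i-\eta)\mathbf 1\{\theta_i\le\lambda\},\qquad G_2=\sup_\lambda\sum_i(-\sigma_i-\eta)\mathbf 1\{\theta'_i\le\lambda\}.$$

Given $\theta$ and $\theta'$, each $G_j$ is at most the maximum of a random walk from 0 with steps $\pm1-\eta$. Since $\cosh(2\eta)\le e^{2\eta^2}$, the exponential of $2\eta$ times this walk is a supermartingale. The maximal inequality gives $\mathbb P(G_j\ge x)\le e^{-2\eta x}$, and hence $\mathbb Ee^{\eta G_j}\le2$. By Jensen and Cauchy–Schwarz, $\mathbb Ee^{\epsilon\Phi/5}\le\mathbb Ee^{\eta G/2}\le2$. ∎

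**Proof of Lemma 2.** A round that is not late retires an arm with label at most $\epsilon$. So there are at most $N_\epsilon$ such rounds.

Suppose $m\ge1$ late rounds occur at time $t$. Let $x>0$ be the largest on-plan cost when the last of them starts. Each of the previous $m-1$ late rounds retired an arm with label above $\epsilon$ and cost at least $x$. The arms still on plan have labels above $\epsilon$, costs at most $x$, and total cost above $B_t$. Taking $\lambda=1/x$ gives
$$\sum_i\min(1,\lambda X_{t,i})>m-1+\lambda B_t .$$
Hence $m<\Phi_t+1$. ∎

### B.2 Lemmas for MFP

**Proof of Lemma 3.** Suppose we play the action of MFP at time $t-1$ and then follow the LP policy computed at time $t$. This meets the budgets in expectation, so $\rho_{t-1}+\mathbb E_{t-1}V_t\le V_{t-1}$. This is the supermartingale property.

Let $\alpha$ be the vertex used at time $t-1$. We bound its fractional mass by the usual counting argument for constrained Markov decision processes (cf. [10]). Call $(\tau,j,s)$ *occupied* if $\sum_a\alpha_{\tau,j}(s,a)>0$.

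After slack variables are added, the columns of the positive entries of $\alpha$ are linearly independent. These columns vanish outside the budget rows and the flow rows of occupied triples. So the number of positive entries exceeds the number of occupied triples by at most $T$.

Every occupied triple has at least one positive entry. At time $t-1$ its total mass is an integer, so if it has $m$ positive entries, their fractional parts sum to at most $m-1$. Hence
$$\sum_{j,s,a}\big(\alpha_{t-1,j}(s,a)-\lfloor\alpha_{t-1,j}(s,a)\rfloor\big)\le T .$$

Write $h_{t,j}$ for the common function $h_{t,i}$ of the arms in cluster $j$, and let
$$q_j(s,a)=R_{t-1,j}(s,a)+\sum_{s'}P_{t-1,j}(s'\mid s,a)\,h_{t,j}(\lambda,s')\in[0,1].$$
Weak duality, applied to the part of $\alpha$ from time $t$ on, gives
$$V_{t-1}\le\lambda\cdot B+\sum_{j,s,a}\alpha_{t-1,j}(s,a)\,q_j(s,a).$$
The counts that MFP plays are at least $\lfloor\alpha_{t-1,j}(s,a)\rfloor$. Substituting them for $\alpha$ lowers the right side by at most $T$, and turns it into $\rho_{t-1}+\mathbb E_{t-1}L_t(\lambda,\mathbf s_t)$. ∎

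**Proof of Lemma 4.** Consider the vectors with $\lambda\cdot B\le2N$ and $\lambda_\tau B_\tau\in\{0,\dots,N\}$ for all $\tau$. There are at most $(N+1)^T$ of them.

A minimizer in (5) has $\lambda\cdot B\le N$, because $h\ge0$ and $L_t(0,\mathbf s)\le N$. Round each $\lambda_\tau B_\tau$ up to an integer. This gives one of the vectors above. It raises $\lambda\cdot B$ by at most $T-1$ and does not raise any $h_{t,i}$.

Now group these vectors by the integers $\lfloor Nh_{t,i}(\lambda,s)\rfloor$, taken over all clusters and states. There are at most $(N+1)^{K|S|}$ groups. Let $\Lambda_t$ contain one vector with the least $\lambda\cdot B$ from each group. Passing to this representative raises $L_t$ by at most 1. ∎

**Proof of Lemma 5.** In the Hilbert space $L^2(0,\infty)^T$, define
$$\Psi_i=\big(\psi_{c_{\tau,i}}/\sqrt{B_\tau}\big)_{\tau\in[T]},\qquad w_\lambda=\big(\sqrt{B_\tau}\,\mathbf 1_{(0,\lambda_\tau)}\big)_{\tau\in[T]},$$
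where $\lambda\in\Lambda_t$ is extended by $\lambda_\tau=0$ for $\tau<t$. The vector $\Psi_i$ is the same for all $t\in I$. By (2), (6) and Lemma 4,
$$\sum_{\tau\ge t}\min(1,\lambda_\tau c_{\tau,i})=\langle w_\lambda,\Psi_i\rangle,\qquad\|w_\lambda\|^2=\lambda\cdot B\le2N,\qquad\sum_i\mathbb E\|\Psi_i\|^2\le T .$$

Let $m_i(s)=\mathbb E_{t-1}[\Psi_i\mid s_{t,i}=s]$. The reward terms in $\Theta_t$ do not depend on $\lambda$ and have mean zero. Therefore
$$\Theta_t\le\sqrt{2N}\ \mathbb E_{t-1}\Big\|\sum_i\big(m_i(s_{t,i})-m_i(s'_{t,i})\big)\Big\| .$$

Given the history through time $t-1$, the summands are independent and centered. So
$$\Theta_t^2\le4N\sum_i\mathbb E_{t-1}\|m_i(s_{t,i})-\mathbb E_{t-1}\Psi_i\|^2\le4N\sum_i\mathbb E_{t-1}\|\mathbb E_t\Psi_i-\mathbb E_{t-1}\Psi_i\|^2 .$$
The last step is Jensen's inequality, since $m_i(s_{t,i})$ is a conditional expectation of $\mathbb E_t\Psi_i$. Martingale increments are orthogonal, so
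$$\sum_{t\in I}\mathbb E\Theta_t^2\le4N\sum_i\mathbb E\|\Psi_i\|^2\le4NT.\qquad∎$$

**Proof of Lemma 6.** We first show that $f_{t,i}\le h_{t,i}$. For every $\tau\ge t$, state $s$ and action $a$,
$$h_{\tau,i}(\lambda,s)\ge R_{\tau,i}(s,a)-\min\big(1,\lambda_\tau C_{\tau,i}(s,a)\big)+\sum_{s'}P_{\tau,i}(s'\mid s,a)\,h_{\tau+1,i}(\lambda,s').$$
If $\lambda_\tau C_{\tau,i}(s,a)\le1$, this is Bellman's inequality. Otherwise the right side is at most $TR_{\max}-1=0$. Summing along the hybrid trajectory and taking conditional expectations gives $f_{t,i}\le h_{t,i}$.

From now on, condition on the history through time $t-1$ and drop the subscript $t$. Let $g_i=h_i-f_i\ge0$, and let $\phi$ be the projection of $\mathbb R$ onto $[-1,1]$. Define
$$x_i(\lambda)=f_i(\lambda,s'_i)-f_i(\lambda,s_i),\qquad y_i(\lambda)=h_i(\lambda,s'_i)-h_i(\lambda,s_i),\qquad e_i=y_i-\phi(x_i).$$
Since $|y_i|\le1$, we have $|e_i|\le\min(2,|y_i-x_i|)$. Hence

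$$e_i(\lambda)^2\le2\big(g_i(\lambda,s_i)+g_i(\lambda,s'_i)\big).\tag{7}$$

Exchanging $s_i$ with $s'_i$ preserves the joint law, and it negates $x_i$, $\phi(x_i)$ and $e_i$ for all $\lambda$ at once. We may therefore multiply these terms by the signs $\sigma_i$.

The contraction lemma [11, Lemma 26.9] states that $\mathbb E\max_x\sum_i\sigma_i\phi(x_i)\le\mathbb E\max_x\sum_i\sigma_ix_i$, for any finite set of vectors $x$ and any 1-Lipschitz $\phi$. It gives

$$\mathbb E\max_{\lambda\in\Lambda}\sum_i\phi(x_i(\lambda))\le\Theta.\tag{8}$$

For the remainders $e_i$ we use an offset bound, as in [7]. For $\eta>0$ and any fixed vector $e$, we have $\mathbb E\exp\big(2\eta\sum_i(\sigma_ie_i-\eta e_i^2)\big)\le1$. Summing over $\Lambda$ and applying Jensen's inequality gives

$$\mathbb E\max_{\lambda\in\Lambda}\sum_i\big(e_i(\lambda)-\eta\,e_i(\lambda)^2\big)\le\frac d{2\eta}.\tag{9}$$

Let $\hat\lambda=\hat\lambda(\mathbf s)$ minimize $L(\cdot,\mathbf s)$ over $\Lambda$. It is independent of $\mathbf s'$. Put $\Xi=\mathbb E\sum_iy_i(\hat\lambda)$. By Lemma 4,

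$$\mathbb EL(\hat\lambda,\mathbf s')=\Xi+\mathbb EL(\hat\lambda,\mathbf s)\le\Xi+\mathbb EV+T.\tag{10}$$

By (6), every fixed $\lambda$ satisfies $\lambda\cdot B+\sum_i\mathbb Ef_i(\lambda,s'_i)\ge\mathbb EV-D$. Averaging over $\hat\lambda$ and subtracting from (10) gives
$$\mathbb E\sum_ig_i(\hat\lambda,s'_i)\le\Xi+T+D .$$
Since $g_i(\lambda,s_i)=g_i(\lambda,s'_i)-y_i(\lambda)+x_i(\lambda)$, it follows that
$$\mathbb E\sum_ig_i(\hat\lambda,s_i)\le\Theta+T+D .$$

Now write $y_i=\phi(x_i)+e_i$, and combine these two bounds with (7), (8) and (9):
$$\Xi\le\Theta+2\eta\,(\Xi+\Theta+2T+2D)+\frac d{2\eta}.$$
Take $\eta=1/(10k)$, so that $2\eta\le1/5$. Since $\Theta,D\ge0$, rearranging gives
$$\Xi\le\frac32\Theta+\frac T2+\frac D{2k}+\frac{25}4kd .$$

Finally, average the inequality of Lemma 3 over $\hat\lambda$ and apply (10). This gives $Z_{t-1}-\mathbb E_{t-1}Z_t\le\Xi+2T$, which proves the lemma. ∎
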